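# The Computational Price of Pure Differential Privacy in Convex Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The accuracy of private empirical risk minimization (ERM) depends on the geometry of the problem: the set of permitted classifiers and the set of possible gradients. Under $\epsilon$-differential privacy, efficient and optimal algorithms have been known only for special geometries. We determine, up to logarithmic factors, how much accuracy polynomial running time can cost. For $n$ examples in dimension $d$, the cost is a factor of

$$\rho=\max\{1,\ \min\{n\epsilon,\ d/(n\epsilon)\}\}.$$

First, we give one polynomial-time, $\epsilon$-differentially private algorithm whose excess risk in every geometry is within this factor of the best private algorithm for that geometry. In particular, it is nearly optimal in all geometries once $n\epsilon\ge d$. It needs neither smoothness nor strong convexity, and its guarantee extends to generalization error. Second, we show that no efficient algorithm with oracle access to the geometry can improve the factor $\rho$ for empirical risk, even after unlimited preprocessing into polynomially many bits.

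## 1 Introduction

A classifier trained on personal records can reveal those records. Differential privacy (Dwork et al., 2006) limits this risk, at some cost in accuracy. Chaudhuri, Monteleoni and Sarwate (2011) showed how to train classifiers under this guarantee by perturbing the output or the objective of regularized ERM. Their methods need a differentiable loss and a strongly convex regularizer. They asked about $L_1$ regularization and about general convex problems. Above all, they asked whether a computationally efficient algorithm can be more accurate than theirs.

The answer depends on two sets: the set $K$ of permitted classifiers, and the set $X$ in which the gradients of the losses lie. For a linear classifier, $X$ is the symmetric convex hull of the feature vectors. When both are Euclidean unit balls, the optimal excess risk is of order $d/(n\epsilon)$, and the exponential mechanism attains it efficiently (Bassily et al., 2014). In other geometries this guarantee can be too large by a factor of nearly $d$. This happens, for instance, for $L_1$-constrained classifiers on categorical features.

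In this paper we treat all geometries at once, and compare efficient private algorithms with unrestricted ones. Our contributions are as follows.

- We introduce a variant of objective perturbation that releases the perturbation instead of the minimizer. It provides $\epsilon$-differential privacy for all convex Lipschitz losses, and runs in polynomial time (Theorems 1–3).
- We show that, after an efficiently computable change of coordinates, its excess empirical risk is within $\tilde O(\rho)$ of the optimum in every geometry (Theorem 4). Thus for $n\epsilon\ge d$ there is no polynomial gap between efficient and unrestricted private convex ERM.
- We prove that $\rho$ is the best possible factor, up to logarithms, for algorithms that access the geometry through an oracle (Theorem 5). In particular, the threshold $n\epsilon\approx d$ cannot be lowered.
- We extend the positive result to generalization error (Theorem 6).

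### 1.1 Related Work

Kifer et al. (2012) extended objective perturbation to constraints and nondifferentiable regularizers, for smooth losses. Bassily et al. (2014) settled the Euclidean case, and Lowy (2026) treats heavy-tailed gradients in that setting. Work on other geometries mostly uses the weaker $(\epsilon,\delta)$ definition. Talwar et al. (2014) introduced bounds in terms of the Gaussian width of $K$. Asi, Feldman, Koren and Talwar (2021), Bassily et al. (2021) and Gopi et al. (2023) studied $\ell_p$ and general norms. For sparse gradients under $\epsilon$-differential privacy, Ghazi et al. (2024) left a polynomial gap between upper and lower bounds.

Efficient mechanisms that compete with the best private mechanism are known for linear queries with Euclidean error (Hardt and Talwar, 2010; Bhaskara et al., 2012; Nikolov et al., 2013). Theorem 4 is a result of this type for convex optimization with two arbitrary norms. Georgiev and Hopkins (2022) obtain computational barriers for private estimation with very small failure probability. Theorem 5 applies already to expected error.

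We use several existing ideas.

- Shrinking the domain in rounds follows Feldman et al. (2020) and Asi, Levy and Duchi (2021).
- Each round is an exponential mechanism (McSherry and Talwar, 2007) whose score is the value of a convex program, as in Hopkins et al. (2022).
- Lemma 1 uses the inequality behind the projection mechanism of Nikolov et al. (2013).
- Our coordinates are a two-body version of the $\ell$-position of Figiel and Tomczak-Jaegermann (1979).
- Hiding a spike on a ball is a standard oracle argument (Brieden et al., 2001).
- The generalization proof is a multiscale version of an argument of Carmon et al. (2023).

## 2 Model

We write $\|\cdot\|$ for the Euclidean norm, $B$ for its unit ball, and $g$ for a standard Gaussian vector. The letters $c,C$ denote positive universal constants, which may change between uses.

For an origin-symmetric compact convex set $S$, let

$$h_S(u)=\max_{x\in S}\langle x,u\rangle,\qquad w(S)=\mathbb E\,h_S(g),\qquad \operatorname{rad}(S)=\max_{x\in S}\|x\|.$$

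The number $w(S)$ is the *Gaussian width* of $S$. We have

$$\operatorname{rad}(S)\le\sqrt{\pi/2}\;w(S),\qquad \mathbb E\,h_S(g)^2\le(1+\pi/2)\,w(S)^2. \tag{1}$$

The first inequality holds because $h_S(g)\ge|\langle x,g\rangle|$ for $x\in S$. The second then follows from the Gaussian Poincaré inequality.

### 2.1 Assumptions on losses and classifiers

**Definition 1.** A *geometry* is a pair $(K,X)$ of origin-symmetric convex bodies in $\mathbb R^d$. A loss $\ell:\mathbb R^d\to\mathbb R$ is *admissible* if it is convex and all its subgradients lie in $X$.

An admissible loss satisfies $|\ell(f)-\ell(f')|\le h_X(f-f')$. The hinge and logistic losses of an example $(x,y)\in X\times\{\pm1\}$ are admissible. We write $D$ for the diameter of $K$ in the norm $h_X$.

For invertible $A$, the substitution $f\mapsto Af$ turns $(K,X)$ into the equivalent geometry $(AK,A^{-\top}X)$.

### 2.2 Empirical risk minimization

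A dataset $\mathcal D=(\ell_1,\dots,\ell_n)$ consists of admissible losses, and its empirical risk is

$$J(f)=\frac1n\sum_{i=1}^n\ell_i(f).$$

An algorithm must output $\hat f\in K$. Its *excess empirical risk* is the supremum over datasets of $\mathbb EJ(\hat f)-\min_KJ$.

If the losses are drawn i.i.d. from a distribution $P$, let $L(f)=\mathbb E_{\ell\sim P}\,\ell(f)$. The *generalization error* is the supremum over $P$ of $\mathbb EL(\hat f)-\min_KL$. To avoid questions of measurability, we take $P$ to have finite support of arbitrary size.

### 2.3 Privacy model

**Definition 2.** An algorithm $\mathcal A$ is *$\epsilon$-differentially private* if
$$\mathbb P(\mathcal A(\mathcal D)\in\mathcal S)\le e^\epsilon\,\mathbb P(\mathcal A(\mathcal D')\in\mathcal S)$$
for every event $\mathcal S$ and all datasets $\mathcal D,\mathcal D'$ that differ in one entry.

For fixed $K,X,n,\epsilon$, let $\mathrm{OPT}$ be the infimum of the excess empirical risk over all such algorithms, with no limit on running time. Define $\mathrm{OPT}_{\rm gen}$ in the same way for generalization error. Throughout, $\epsilon\le1$ and

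$$m=n\epsilon\ge2,\qquad T=\lfloor\log_2m\rfloor,\qquad\Lambda=1+\log d,\qquad\rho=\max\{1,\min\{m,d/m\}\}.$$

### 2.4 Computational model

An algorithm can query values and subgradients of the losses. It accesses $K$ and $X$ through *linear optimization oracles*, which on input $u$ return a point of the body maximizing $\langle\cdot,u\rangle$. It is also given $\kappa\ge1$ such that both bodies contain $\kappa^{-1}B$ and lie in $\kappa B$. Approximate membership and separation can be simulated from these oracles in polynomial time (Grötschel et al., 1988).

We count real arithmetic operations and oracle calls. *Polynomial time* means polynomial in $d$, $n$ and $\log\kappa$.

## 3 Privacy-preserving ERM

### 3.1 Releasing the perturbation

Objective perturbation draws noise independently of the data and releases the minimizer of the perturbed objective. Its privacy proof must control a Jacobian, and this is why it needs smoothness.

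We instead perturb the objective by a regularizer with a random center. The center is drawn with a preference for a small optimal value, and only the center is released. The optimal value has low sensitivity for every admissible loss. The center tells us roughly where a good classifier lies, so we can shrink the domain and repeat.

The regularizer is built from symmetric compact convex sets $K',X'$ and positive numbers $W_K,W_X$. It is the seminorm

$$N(u)=\max\left\{\frac{h_{K'}(u)}{4W_K},\ \frac{h_{X'}(u)}{4W_X}\right\}.$$

We call these inputs *valid* if, for some $a_K,a_X\ge0$,

$$\begin{aligned}K&\subseteq K'+a_KB,& W_K&\ge w(K')+a_K\sqrt m,\\ X&\subseteq X'+a_XB,& W_X&\ge w(X')+a_X\sqrt m.\end{aligned}$$

The main case is $K'=K$, $X'=X$ and $a_K=a_X=0$. The extra freedom is used in Sections 4.3 and 5.

**Algorithm 1: ERM with released perturbations**

*Inputs:* data $\mathcal D$, parameters $\epsilon$ and $\delta\in(0,1)$, and $K',X',W_K,W_X$. Here $\delta$ is a confidence parameter and plays no role in privacy.

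*Output:* the classifier $f_T$.

Set $f_0=0$. For $t=0,\dots,T-1$:

1. Set $r_t=2^{-t}W_K$, $K_t=\{f\in K:N(f-f_t)\le r_t\}$, and
$$\sigma_t=\frac{r_t}{10},\qquad H_t=1000\cdot2^t+\log\frac{6T}\delta,\qquad\beta_t=\frac m{72\,T\,W_Xr_t}.$$
2. For $b\in\mathbb R^d$, define
$$Q_t(b)=\min_{f\in K_t}\left\{\beta_t\big(J(f)-J(f_t)\big)+H_t\,N\Big(\frac{f-f_t}{\sigma_t}-b\Big)\right\}.$$
Let $\nu_t$ be the density proportional to $\exp(-\|b\|^2/2-Q_t(b))$ on the cube $\|b\|_\infty\le2\sqrt d+\sqrt{2H_t}$.
3. Draw $b_t$ from a density that is everywhere within a factor $e^{\pm\epsilon/(4T)}$ of $\nu_t$. Set $y_t=f_t+\sigma_tb_t$.
4. Without using the data, choose $f_{t+1}\in K$ such that
$$N(f_{t+1}-y_t)\le\min_{f\in K}N(f-y_t)+\sigma_t.$$

We define $r_T$ and $K_T$ by the formulas in Step 1.

### 3.2 Choosing coordinates

The error of Algorithm 1 will be proportional to $w(K)w(X)$, which depends on the coordinates. To choose them, we associate with a body $S$ the matrix

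$$M_S=\frac{\mathbb E\,[\nabla h_S(g)\,g^\top]}{w(S)}.$$

Here $\nabla h_S(g)\in S$ is the answer of the oracle, which is almost surely unique. The numerator is the Hessian at $0$ of the convex function $u\mapsto\mathbb Eh_S(g+u)$, so $M_S$ is symmetric and positive semidefinite. Its trace is $1$, because $\langle\nabla h_S(g),g\rangle=h_S(g)$.

**Definition 3.** A geometry is *balanced* if $\|M_K-M_X\|_F\le1/(2d\Lambda)$, where $\|\cdot\|_F$ is the Frobenius norm.

**Algorithm 2: Private ERM in an arbitrary geometry**

1. Set $\zeta=1/(6d\Lambda)$. Repeat the following at most $\lceil52\zeta^{-2}\log(2d\kappa^4)\rceil$ times.
   - By sampling, compute a symmetric estimate $E$ of $M_K-M_X$.
   - If $\|E\|_F\le2\zeta$, go to Step 2.
   - Otherwise set $Z=-\frac\zeta{26}E/\|E\|_F$, and replace $(K,X)$ by $(e^ZK,e^{-Z}X)$.
2. By sampling, compute an estimate $\hat w$ of $w(K)$. With $h=\max_jh_K(e_j)$, let $W_K$ be $2\hat w$ clipped to $[h,dh]$. Define $W_X$ likewise.
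3. Run Algorithm 1 in the current coordinates, with $K'=K$, $X'=X$ and $\delta=1/m$. Return its output in the original coordinates.

We say that Steps 1 and 2 *succeed* if every matrix estimate has Frobenius error at most $\zeta$, and both width estimates are within a factor of $2$. By (1) and Chebyshev's inequality, polynomially many samples give success with probability at least $1-1/n$. Since $h/2\le w(K)\le dh$, success implies $w(K)\le W_K\le4w(K)$, and likewise for $X$.

### 3.3 Privacy guarantees

**Theorem 1.** *Algorithm 1 is $\epsilon$-differentially private if its inputs are valid, or if $X'=X$. Algorithm 2 is $\epsilon$-differentially private.*

*Proof.* Fix $b_0,\dots,b_{t-1}$, and hence $f_t$ and $K_t$. Every $f\in K_t$ satisfies $h_X(f-f_t)\le9W_Xr_t$. For valid inputs this is Lemma 1(iii) below. If $X'=X$, it follows from the definition of $N$.

Replacing one loss therefore changes $J(f)-J(f_t)$ by at most $18W_Xr_t/n$ on $K_t$. So it changes $Q_t(b)$ by at most $\epsilon/(4T)$, and $\nu_t(b)$ by a factor of at most $e^{\epsilon/(2T)}$. Including the tolerance in Step 3, the density of $b_t$ changes by a factor of at most $e^{\epsilon/T}$. Multiplying over the $T$ rounds proves the first claim.

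Steps 1 and 2 of Algorithm 2 do not use the data, and Step 3 is private for each of their outcomes. ∎

**Lemma 1.** *For valid inputs, the following hold.*

*(i) $\mathbb P(N(g)\le1)\ge1/2$.*

*(ii) $N(u)\le\|u\|$ for all $u$, and $N(u)\le W_K$ for $u\in2K$.*

*(iii) If $u\in2K$, $N(u)\le r$ and $r\ge W_K/m$, then $\|u\|^2\le20W_Kr$ and $h_X(u)\le9W_Xr$.*

*Proof.* Part (i) is Markov's inequality, applied to each term of $N$.

By (1), $N(u)\le\sqrt{\pi/2}\,\|u\|/4$, and every $u\in2K$ has $\|u\|\le2\sqrt{\pi/2}\,W_K$. This gives (ii).

For (iii), since $u\in2K$,

$$\|u\|^2\le2h_K(u)\le8W_Kr+2a_K\|u\|\le8W_Kr+2a_K^2+\tfrac12\|u\|^2.$$

As $a_K^2\le W_K^2/m\le W_Kr$, the first bound follows. Then

$$h_X(u)\le4W_Xr+\frac{W_X}{\sqrt m}\sqrt{20W_Kr}\le(4+\sqrt{20})W_Xr\le 9W_Xr.\qquad∎$$

### 3.4 Running time

**Theorem 2.** *Algorithm 2 can be implemented in polynomial time. So can Algorithm 1, given valid inputs of polynomial bit length and oracles for $K'$ and $X'$.*

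*Proof.* In both cases, $N(u)\le\sqrt d\,\|u\|$ for all $u$, and $N\le dW_K$ on $2K$. For valid inputs this follows from Lemma 1(ii). In Algorithm 2 it holds even when the estimates fail, because clipping ensures $\operatorname{rad}(K)\le\sqrt d\,W_K$ and $\operatorname{rad}(X)\le\sqrt d\,W_X$. The change of coordinates increases $\log\kappa$ by at most a polynomial amount.

It follows that $K_t$ contains the copy of $K$ shrunk about $f_t$ by the factor $1/(dm)$. Hence the ellipsoid method (Grötschel et al., 1988) evaluates $Q_t(b)$ deterministically, in polynomial time, to additive error $\eta=\epsilon/(40T)$. It also performs Step 4 of Algorithm 1; a slight contraction towards $0$ puts its answer inside $K$.

It remains to perform Step 3. The function $Q_t$ is a partial minimum of a jointly convex function, so it is convex. It is also $H_t\sqrt d$-Lipschitz. Thus $V(b)=\|b\|^2/2+Q_t(b)$ is convex, with polynomial Lipschitz constant, on a cube of polynomial side length. Divide the cube into equal cells, polynomially many along each axis, so that $V$ varies by at most $\eta$ on each cell.

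We use the theorem of Applegate and Kannan (1991), as Bassily et al. (2014) do. Under these conditions, it states that the lazy nearest-neighbor Metropolis walk on the cells, with weights $e^{-V}$ at their centers, has inverse-polynomial conductance. Replacing $V$ by its computed approximation changes the conductance by at most a constant factor.

The smallest stationary probability is at least $e^{-\mathrm{poly}(d,n)}$. So after polynomially many steps, every cell has probability within a factor $e^{\pm\eta}$ of its stationary value. We output a uniform point of the final cell. Its density is everywhere within $e^{\pm5\eta}$ of $\nu_t$, as required. ∎

## 4 Empirical performance

### 4.1 An upper bound

At radius $r$, a round must convey about $W_K/r$ nats, and one loss varies by about $W_Xr$ over the domain. The product does not depend on $r$, so all rounds cost about the same.

**Theorem 3.** *For valid inputs and every dataset, with probability at least $1-\delta$,*

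$$J(f_T)-\min_KJ\le C\,T\big(T+\log(1/\delta)\big)\frac{W_KW_X}m.$$

*For $\delta=1/m$, the excess empirical risk is at most $CT^2W_KW_X/m$.*

*Proof.* Fix a round $t$ and the history before it. Let $f^*$ minimize $J$ on $K_t$, and put

$$q=\beta_t(J(f^*)-J(f_t)),\qquad v=(f^*-f_t)/\sigma_t.$$

By Lemma 1(iii), $\|v\|^2/2\le1000\cdot2^t\le H_t$.

The symmetric set $U=\{u:N(u)\le1,\ \|u\|\le2\sqrt d\}$ has Gaussian measure at least $1/4$, by Lemma 1(i) and Markov's inequality. By symmetry,

$$\mathbb P(g\in v+U)=e^{-\|v\|^2/2}\,\mathbb E\big[\mathbf 1_U(g)\cosh\langle v,g\rangle\big]\ge\tfrac14e^{-1000\cdot2^t}.$$

The set $v+U$ lies in the sampling cube. Taking $f=f^*$ shows that $Q_t\le q+H_t$ on this set. Therefore

$$\mathbb P\big(Q_t(b_t)>q+2H_t\big)\le e^{1/4}\,\frac{e^{-q-2H_t}}{\frac14e^{-1000\cdot2^t}e^{-q-H_t}}\le\frac\delta T.$$

Outside this event, the minimizer $\tilde f$ in the definition of $Q_t(b_t)$ satisfies

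$$\beta_t\big(J(\tilde f)-J(f^*)\big)+\frac{H_t}{\sigma_t}N(\tilde f-y_t)\le2H_t.$$

Both terms on the left are nonnegative. Hence $N(\tilde f-y_t)\le2\sigma_t$, and Step 4 gives $N(f_{t+1}-y_t)\le3\sigma_t$. So $N(\tilde f-f_{t+1})\le5\sigma_t=r_{t+1}$, which means that $\tilde f\in K_{t+1}$. Consequently

$$\min_{K_{t+1}}J-\min_{K_t}J\le\frac{2H_t}{\beta_t}=\frac{144\,T\,W_KW_X}m\left(1000+2^{-t}\log\frac{6T}\delta\right).$$

By Lemma 1, $K_0=K$ and

$$J(f_T)-\min_{K_T}J\le9W_Xr_T\le18W_KW_X/m.$$

Summing over the rounds and taking a union bound proves the first claim. The second follows because the excess is always at most $D$, and $D\le9W_KW_X$ by Lemma 1. ∎

### 4.2 Comparison with the best private algorithm

We now state our main result.

**Theorem 4.** *In every geometry, the excess empirical risk of Algorithm 2 is at most*

$$C\,T^2\Lambda^4\,\rho\cdot\mathrm{OPT}.$$

*Proof.* Suppose first that Steps 1 and 2 succeed. By Lemma 2 below, the resulting geometry is balanced. Lemmas 3 and 4 then give, in these coordinates,

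$$\mathrm{OPT}\ge\frac{c\,w(K)w(X)}{\Lambda^4\max\{m,d\}}. \tag{2}$$

By Theorem 3, the excess risk is at most $CT^2\Lambda^4\max\{1,d/m\}\,\mathrm{OPT}$.

Next, apply Lemma 4 with $k=1$ to eight equally spaced points on a diameter of $K$. This gives

$$D\le56\,m\cdot\mathrm{OPT}. \tag{3}$$

So failure in Steps 1 and 2 contributes at most $D/n\le56\,\mathrm{OPT}$. Inequality (3) also bounds the whole excess risk by $56m\cdot\mathrm{OPT}$. The theorem follows, because $\min\{m,\max\{1,d/m\}\}=\rho$. ∎

**Lemma 2.** *If Step 1 of Algorithm 2 succeeds, it ends in a balanced geometry.*

*Proof.* For a symmetric matrix $Z$, let $\omega(t)=w(e^{tZ}K)=\mathbb Eh_K(e^{tZ}g)$. Then $\omega'(0)=w(K)\operatorname{tr}(ZM_K)$. Differentiating the density of $e^{tZ}g$ twice gives

$$\omega''(t)=\mathbb E\Big[h_K(e^{tZ}g)\big((g^\top Zg-\operatorname{tr}Z)^2-2\|Zg\|^2\big)\Big]\le13\,\omega(t)\|Z\|_F^2.$$

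The inequality uses Cauchy–Schwarz, (1), and $\mathbb E(g^\top Zg-\operatorname{tr}Z)^4\le60\|Z\|_F^4$. Thus $(\log\omega)''\le13\|Z\|_F^2$. The same calculation applies to $X$ with $-Z$.

Hence one update changes $\Phi=\log(w(K)w(X))$ by at most

$$\operatorname{tr}\big(Z(M_K-M_X)\big)+13\|Z\|_F^2\le-\frac\zeta{26}(\|E\|_F-\zeta)+\frac{\zeta^2}{52}\le-\frac{\zeta^2}{52}.$$

Initially $\Phi\le\log(d\kappa^2)$. The quantity $\max_{f\in K,x\in X}\langle f,x\rangle$ is at least $\kappa^{-2}$ and does not depend on the coordinates. So (1) gives $\Phi\ge\log(2/(\pi\kappa^2))$ at all times. The loop therefore stops through its test, and then $\|M_K-M_X\|_F\le3\zeta$. ∎

**Lemma 3.** *If $(K,X)$ is balanced, then for some $k\in\{1,\dots,d\}$ the set $K$ contains at least $e^{2k}$ points whose pairwise $h_X$-distances are at least $c\,w(K)w(X)/(k\Lambda^4)$.*

*Proof.* We use Pisier's $K$-convexity inequality (Pisier, 1989, Chapter 2). It states that for every norm $|\cdot|$ on $\mathbb R^d$ and every square-integrable $\psi:\mathbb R^d\to\mathbb R^d$, the matrix $M=\mathbb E[\psi(g)g^\top]$ satisfies

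$$(\mathbb E|Mg|^2)^{1/2}\le C_0\Lambda\,(\mathbb E|\psi(g)|^2)^{1/2},$$

where $C_0$ is universal. Let $|\cdot|_S$ be the norm with unit ball $S$. Since $\nabla h_S(g)\in S$, we obtain

$$\mathbb E|M_Sg|_S\le\frac{\alpha_S}2,\qquad\alpha_S=\frac{2C_0\Lambda}{w(S)},\qquad S\in\{K,X\}. \tag{4}$$

The eigenvalues of $M_K$ sum to $1$, and $\sum_{k\le d}1/k\le\Lambda$. So for some $k$, the $k$-th largest eigenvalue is at least $1/(k\Lambda)$. Let $F$ be the span of the top $k$ eigenvectors, and let $\Pi$ be the orthogonal projection onto $F$.

By balance, both $\Pi M_K\Pi$ and $\Pi M_X\Pi$ have eigenvalues at least $\lambda=1/(2k\Lambda)$ on $F$. As $M_K$ preserves $F$, the map $G=\Pi M_XM_K$ from $F$ to $F$ has determinant at least $\lambda^{2k}$.

Define symmetric convex bodies in $F$ by

$$U=\{u\in F:M_Ku\in\alpha_KK\},\qquad V=\{v\in F:M_Xv\in\alpha_XX\}.$$

By Jensen's inequality, (4) remains true with $\Pi g$ in place of $g$. So $U$ and $V$ have Gaussian measure at least $1/2$ in $F$, and therefore volume at least $(2\pi)^{k/2}/2\ge1$.

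Santaló's inequality bounds $\operatorname{vol}(V)\operatorname{vol}(V^\circ)$ by the squared volume of the Euclidean unit ball of $F$. Here $V^\circ$ is the unit ball of $h_V$ in $F$. Thus $\operatorname{vol}(V^\circ)\le(2\pi e/k)^k$.

Put $s=\lambda^2k/(2\pi e^3)$, and take a maximal subset $\{Gu_i\}$ of $GU$ with pairwise $h_V$-distances at least $s$. The translates of $sV^\circ$ centered at these points cover $GU$. So the number of points is at least

$$\frac{\lambda^{2k}}{s^k(2\pi e/k)^k}=e^{2k}.$$

The points $M_Ku_i/\alpha_K$ lie in $K$. For every $u\in F$,

$$h_X(M_Ku)\ge\frac1{\alpha_X}\max_{v\in V}\langle M_Xv,M_Ku\rangle=\frac{h_V(Gu)}{\alpha_X}.$$

Their pairwise distances are therefore at least $s/(\alpha_K\alpha_X)$, which is the claimed bound. ∎

The last lemma is the packing argument of Hardt and Talwar (2010).

**Lemma 4.** *Let $k\ge1$. If $K$ contains at least $e^{2k}$ points with pairwise $h_X$-distances at least $s$, then both $\mathrm{OPT}$ and $\mathrm{OPT}_{\rm gen}$ are at least $(s/8)\min\{1,k/m\}$.*

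*Proof.* Run a private algorithm on $n$ zero losses. The open $h_X$-balls of radius $s/2$ about the given points are disjoint. So the ball about some point $u$ has probability at most $e^{-2k}$.

Replace $j$ of the zero losses by the admissible loss $h_X(\cdot-u)$. By privacy, this ball now has probability at most $e^{\epsilon j-2k}$. For $j=\min\{n,\lfloor k/\epsilon\rfloor\}$, this is at most $1/2$. The excess empirical risk is then at least $js/(4n)$, which gives the first bound.

For the second, let $P$ give this loss probability $p=\min\{1,k/(2m)\}$, and give the zero loss the remaining probability. Now $j$ is binomial, and $\mathbb Ee^{\epsilon j}\le e^{2mp}\le e^k$. The ball again has probability at most $1/2$, so the generalization error is at least $ps/4$. ∎

### 4.3 Applications

Lemma 2 shows that balanced coordinates exist. Together, Theorem 3 and (2) therefore identify the rate that Algorithm 2 attains.

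**Corollary 1.** *Let $\Gamma=\inf_Aw(AK)\,w(A^{-\top}X)$, the infimum being over invertible matrices. If $n\epsilon\ge d$, then $\mathrm{OPT}$ and the excess empirical risk of Algorithm 2 both equal $\Gamma/(n\epsilon)$, up to logarithmic factors.*

Suppose that $K$ and $X$ are invariant under a common irreducible group of orthogonal maps. Then $M_K=M_X=I/d$, so the geometry is already balanced. This gives the following rates for $n\epsilon\ge d$, up to logarithmic factors. The general guarantee of the exponential mechanism is $d/(n\epsilon)$ in every row.

| Classifiers $K$ | $X$ is the convex hull of | Optimal rate, attained efficiently |
|---|---|---|
| $\ell_2$ ball | unit vectors | $d/(n\epsilon)$ |
| $\ell_1$ ball | unit vectors | $\sqrt d/(n\epsilon)$ |
| $\ell_2$ ball | $s$-sparse unit vectors | $\sqrt{sd}/(n\epsilon)$ |
| $\ell_1$ ball | $s$-sparse unit vectors | $\sqrt s/(n\epsilon)$ |
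| trace-norm ball of $p\times p$ matrices, $d=p^2$ | rank-one matrices of unit norm | $p/(n\epsilon)$ |

Theorem 3 is also useful when $n\epsilon<d$. In the third row, we may take $K'=\{0\}$, $a_K=1$ and $X'=X$. This gives a polynomial-time algorithm with excess risk $\tilde O(\sqrt{s/(n\epsilon)})$. Up to logarithms, the two bounds for this row are the rates conjectured by Ghazi et al. (2024), whose upper bound was $\min\{(s\log d/(n\epsilon))^{1/3},\,d/(n\epsilon)\}$.

## 5 Limits of efficient algorithms

We now show that the factor $\rho$ in Theorem 4 is necessary. A private algorithm may output a classifier only if it had some chance of finding that classifier without the data. We construct geometries in which the good classifiers are few, but hard to find.

An algorithm has *budget* $q$ if it makes at most $q$ queries to the oracles for $K$ and $X$. It also receives $q$ bits of advice, which may depend arbitrarily on $K,X,n,\epsilon$. Its access to the data and its other computation are unrestricted.

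**Theorem 5.** *Fix $d,n,\epsilon$ and an integer $q\ge2$. Let $\mathcal A$ have budget $q$ and be $\epsilon$-differentially private in every geometry. Then there is a geometry with $B\subseteq K=X\subseteq\sqrt d\,B$ in which the excess empirical risk of $\mathcal A$ is at least*

$$\frac{c\,\rho}{T^2\log q}\cdot\mathrm{OPT}.$$

*Proof.* Set

$$M=q+2,\qquad R^2=\frac d{2(m+\log(900q))}.$$

If $R<2$, then $\rho\le C\log q$, and the claim follows from the definition of $\mathrm{OPT}$. So assume that $R\ge2$, in which case $\rho=\min\{m,d/m\}$. For unit vectors $v_1,\dots,v_M$, let

$$K'=X'=\operatorname{conv}\{\pm Rv_j\},\qquad K=X=\operatorname{conv}(B\cup K'),\qquad\kappa=\sqrt d.$$

*The optimum is small.* We have $K\subseteq K'+B$ and $w(K')\le R\sqrt{2\log(2M)}$. Theorems 1 and 3, with $a_K=a_X=1$, give

$$\mathrm{OPT}\le CT^2\left(1+\frac{R^2\log q}m\right). \tag{5}$$

We will show that $\mathcal A$ has excess risk greater than $R^2/4$ for some choice of the $v_j$. Since $R^2\ge cd/(m\log q)$, dividing by (5) then proves the theorem.

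*An accurate algorithm finds many of the $v_j$ without data.* Say that a nonzero vector $u$ *hits* $j$ if $R|\langle v_j,u\rangle|\ge\|u\|$. Suppose, for contradiction, that $\mathcal A$ has excess risk at most $R^2/4$ for every choice of the $v_j$.

Consider $n$ copies of the admissible loss $f\mapsto-R\langle v_j,f\rangle$. Its minimum on $K$ is $-R^2$. By Markov's inequality, the output satisfies $\langle v_j,\hat f\rangle\ge R/2$ with probability at least $1/2$. Such an output hits $j$, because $\|\hat f\|\le R\le R^2/2$.

By privacy, the output on $n$ zero losses hits $j$ with probability at least $e^{-m}/2$. This holds for every $j$.

Now guess the advice uniformly at random. Run $\mathcal A$ on the zero dataset $\lceil4e^m\rceil$ times with this advice, stopping any run that exceeds its budget. Treat each output as one more query. This procedure makes at most $q'=10qe^m$ queries.

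If the guess is correct, each index is missed with probability at most $e^{-2}<1/4$. In that case, at least $M/2$ indices are hit with probability at least $1/2$. Hence, for every choice of the $v_j$,

$$\mathbb P(\text{at least }M/2\text{ indices are hit})\ge2^{-q-1}. \tag{6}$$

*No procedure can do this.* Draw the $v_j$ independently and uniformly from the sphere. By the spherical cap bound (Ball, 1997, Lemma 2.2), a fixed query hits a given index with probability at most $p=2e^{-d/(2R^2)}$. Our choice of $R$ gives $pq'\le1/45$.

Strengthen the oracle so that it reveals $(j,v_j)$ for every index that is hit. This determines a valid answer of the original oracle: the best $\pm Rv_j$ among those hit, or $u/\|u\|$ if there are none. We break ties by a fixed rule.

Given the history, the unrevealed vectors are independent. Each is uniform on a subset of the sphere of measure at least $1-pq'\ge1/2$. So the next query hits each of them independently, with probability at most $2p$. The total number of indices hit is therefore dominated by a binomial variable with mean at most $2pq'M$. By the Chernoff bound, it reaches $M/2$ with probability at most

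$$(4epq')^{M/2}\le2^{-M}=2^{-q-2}.$$

This contradicts (6). ∎

For example, when $n\epsilon=\sqrt d$, every polynomial-time algorithm loses a factor $\tilde\Omega(\sqrt d)$ in some geometry. Algorithm 2 loses at most $\tilde O(\sqrt d)$ in any geometry.

## 6 Generalization performance

Let $\xi_1,\dots,\xi_n$ be independent random signs, and define

$$\mathrm{Rad}_n=\max_{x_1,\dots,x_n\in X}\mathbb E\,h_K\Big(\frac1n\sum_{i=1}^n\xi_ix_i\Big).$$

This is the Rademacher complexity of linear losses. It does not depend on the coordinates.

**Theorem 6.** *In every geometry, the generalization error of Algorithm 2 is at most $C\log^2(n)\,\Lambda^4\rho\cdot\mathrm{OPT}_{\rm gen}$. If $n\epsilon\ge d$, then both this error and $\mathrm{OPT}_{\rm gen}$ equal $\mathrm{Rad}_n+\Gamma/(n\epsilon)$, up to logarithmic factors.*

*Proof.* Consider Algorithm 1 in any coordinates, with $W_K$ and $W_X$ within constant factors of the widths. By Theorem 3 and Lemma 5 below, its generalization error is at most

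$$C\log^2(n)\left(\mathrm{Rad}_n+\frac{w(K)w(X)}m\right).$$

By Lemma 4, inequalities (2) and (3) also hold for $\mathrm{OPT}_{\rm gen}$. Both claims therefore follow as in Theorem 4, once we show that $\mathrm{OPT}_{\rm gen}\ge\mathrm{Rad}_n/8$.

Take vectors $x_1,\dots,x_n$ that attain $\mathrm{Rad}_n$. Repeat each eight times, and give the $8n$ copies independent signs $\xi_j$. Let $P$ be uniform on the losses $f\mapsto-\xi_j\langle x_j,f\rangle$. A sum of eight signs has expected absolute value at least $2$. So Jensen's inequality gives

$$\mathbb E\,h_K\Big(\sum_j\xi_jx_j\Big)\ge2n\,\mathrm{Rad}_n.$$

A learner observes at most $n$ of the signs, even if it is told the sampled indices. The unobserved signs have conditional mean zero, so $\mathbb E\langle\hat f,\sum_j\xi_jx_j\rangle\le n\,\mathrm{Rad}_n$. Subtracting and dividing by $8n$ proves the claim. ∎

**Lemma 5.** *For every distribution $P$ and every estimator $\hat f\in K$,*

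$$\mathbb EL(\hat f)-\min_KL\le2\,\mathbb E\big[J(\hat f)-\min_KJ\big]+C\log^2(n)\left(\mathrm{Rad}_n+\frac{w(K)w(X)}n\right).$$

*Proof.* Write $W=w(K)w(X)$, and let $P_n$ be the empirical distribution. We use three known facts.

(a) By the Sudakov and dual Sudakov inequalities (Ledoux and Talagrand, 1991, Section 3.3), $K$ is covered by $\exp(Cw(K)^2/r^2)$ Euclidean balls of radius $r$. Each of these is covered by $\exp(Cr^2w(X)^2/s^2)$ balls of $h_X$-radius $s$. Taking $r^2=s\,w(K)/w(X)$ shows that $K$ has an $s$-net in $h_X$ of size at most $\exp(CW/s)$.

(b) The Rademacher complexity of a pointwise maximum of function classes is at most the sum of their complexities (Mohri et al., 2018, Lemma 9.1).

(c) Suppose a class of functions with values in $[0,a]$ has Rademacher complexity at most $\mathcal R$. Then, with probability at least $1-e^{-z}$, all its members satisfy $P\varphi\le2P_n\varphi+C(\mathcal R+az/n)$. This is Theorem 3.3 of Bartlett et al. (2005), with a constant sub-root function.

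Let $f^*$ minimize $L$ on $K$. By first-order optimality, there are subgradients $x_\ell\in\partial\ell(f^*)$ whose mean $\bar x$ satisfies $\langle\bar x,f-f^*\rangle\ge0$ for all $f\in K$.

Let $\tau=\lceil\log_2n\rceil$ and $s_t=2^{-t}D$. Set $\pi_0(f)=f^*$. For $1\le t\le\tau$, let $\pi_t(f)$ be a nearest point to $f$ in an $s_t$-net from (a). For each loss, fix a subgradient at each net point, using $x_\ell$ at level $0$. Let $a_t(f,\ell)$ be the value at $f$ of the corresponding tangent to $\ell$ at $\pi_t(f)$. Then

$$\ell(f)-2s_t\le a_t(f,\ell)\le\ell(f).$$

The increments $\varphi_t=\max_{i\le t}a_i-\max_{i<t}a_i$ therefore lie in $[0,4s_t]$, and

$$0\le\ell(f)-\ell(f^*)-\langle x_\ell,f-f^*\rangle-\sum_{t=1}^\tau\varphi_t(f,\ell)\le\frac{2D}n. \tag{7}$$

By (a), there are at most $\exp(CW/s_t)$ sequences $(\pi_1(f),\dots,\pi_t(f))$. For a fixed sequence, each $a_i$ with $i\le t$ is affine in $f$, with a slope in $X$ that depends only on $\ell$. By (b), the corresponding class of functions $\varphi_t(f,\cdot)$ has Rademacher complexity at most $(2t+1)\mathrm{Rad}_n$.

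Apply (c) to each of these classes, with $z=CW/s_t+\log(\tau n)$. By a union bound, with probability at least $1-1/n$,

$$Y:=\sup_{f\in K}\sum_{t=1}^\tau\big(P\varphi_t(f,\cdot)-2P_n\varphi_t(f,\cdot)\big)\le C\left(\tau^2\mathrm{Rad}_n+\frac{\tau W+D\log(\tau n)}n\right).$$

Always $Y\le2D$, and $D\le\pi W$ by (1). Hence $\mathbb EY\le C\tau^2(\mathrm{Rad}_n+W/n)$.

Let $\hat x$ be the empirical mean of the $x_\ell$. Average (7) under $P$ and under $P_n$, and use $\langle\bar x,f-f^*\rangle\ge0$. For every $f\in K$, this gives

$$L(f)-L(f^*)\le2\big(J(f)-J(f^*)\big)+2\langle\bar x-\hat x,f-f^*\rangle+Y+\frac{2D}n.$$

By symmetrization, $\mathbb E\sup_{f\in K}\langle\bar x-\hat x,f-f^*\rangle\le2\,\mathrm{Rad}_n$. Setting $f=\hat f$ and taking expectations proves the lemma. ∎

## 7 Discussion and Conclusions

We have compared efficient and unrestricted $\epsilon$-differentially private algorithms for convex ERM. When $n\epsilon\ge d$, one efficient algorithm is nearly optimal in every geometry, for both empirical risk and generalization error. Below this threshold, efficiency can cost a factor of $\min\{n\epsilon,d/(n\epsilon)\}$, and no more, up to logarithms. The positive results cover the hinge loss without smoothing, and $L_1$ constraints without an added strongly convex term.

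Optimality here is over all admissible losses, for algorithms that output a point of $K$. A particular loss, or a learner that may output other predictors, can allow a better rate.

Three questions remain open. First, we have not optimized the logarithmic factors, and in the Euclidean case they are unnecessary. Second, our running time is a polynomial of high degree, and we have run no experiments. A first-order method with the same guarantee would be of practical interest. Finally, Theorem 5 is an oracle lower bound. We do not know whether the same gap occurs for explicitly described bodies under standard complexity assumptions.
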